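# SHARP COUPLING OF REGULARISATION AND MESH SIZE FOR STATE-CONSTRAINED OPTIMAL CONTROL ON SHAPE-REGULAR MESHES OF THE CUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the virtual control discretisation of a state-constrained Poisson control problem on the unit cube, with penalty weight $\varepsilon^{-3}$. The tetrahedral meshes are only assumed to be shape-regular, and $\varepsilon=h^s$, where $h$ is the largest element diameter. Under a Slater condition the discrete controls converge if $0<s<4$. For a $C^2$ state bound and an $L_2$ multiplier, the control error is $O(h^{3(4-s)/10})$ if $2/3\le s\le4$. We construct meshes showing that this order cannot be raised for any $2/3<s\le4$. The lower bound holds for every such problem without control bounds whose multiplier and control are bounded away from zero on a common open set. For $s>4$ we construct meshes on which convergence fails for every problem without control bounds and with nonzero optimal control. Our meshes are neither nested nor generated by bisection.

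## 1. Introduction

Optimal control problems with pointwise state constraints are usually approximated twice. The constraint is relaxed with a parameter $\varepsilon$, so that Newton-type solvers apply, and the relaxed problem is discretised by finite elements. An adaptive method therefore has to steer both $\varepsilon$ and a mesh which is shape-regular but may be strongly graded.

Rösch, Siebert and Steinig [16] derived a reliable a posteriori estimator for the combined error. It avoids maximum norms, with a future convergence analysis in mind. They also bound the continuous regularisation error by a power of $\varepsilon$, and they propose to reduce $\varepsilon$ when a bound for the distance to the unregularised discrete solution is too large. This raises the question treated here: how small may $\varepsilon$ be on a shape-regular mesh, and what accuracy can any reliable estimator then be guaranteed to certify?

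On quasi-uniform meshes a small parameter is harmless. The unregularised discretisation converges, see Deckelnick and Hinze [3] and Meyer [14], and Casas, Mateos and Vexler [2] obtain the order $h|\log h|$. Hintermüller and Hinze [10] bound the discretisation error uniformly in the regularisation parameter. The continuous regularisation error is studied in [11, 12].

The discrete results rest on pointwise control of finite element solutions. Such control is also available on mildly graded meshes [7] and on non-obtuse meshes [8]. With shape regularity and the standard $L_2$ estimate alone, the discretisation error contributes $\varepsilon^{-3}h^4$ to the penalty. For $\varepsilon=h^s$ this gives convergence only if $s<4/3$.

In this paper we determine the threshold and the order on the three-dimensional unit cube. For a $C^2$ state bound, an $L_2$ multiplier and a Slater point, we prove
$$\|\bar u-\bar U_k^\varepsilon\|_{L_2(\Omega)}\lesssim\varepsilon^{3/2}+\big(h^4/\varepsilon\big)^{3/10},\qquad h^4\le\varepsilon\le1,$$
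on every shape-regular mesh. Our main result is a matching lower bound for problems without control bounds whose constraint is strictly active on a region with nonzero control. As $s$ grows from $2/3$ to $4$, the guaranteed order falls linearly from $1$ to $0$, even for $C^\infty$ data. Beyond $s=4$ convergence can fail. To our knowledge, neither these orders nor the threshold have been identified before. A different kind of non-convergence, caused by higher-order control spaces, is described in [17].

The proofs use several classical ideas. The upper bound combines local energy estimates with duality, following Nitsche and Schatz [15]. The meshes exploit the rigidity of elements with large angles, observed by Babuška and Aziz [1], to produce a discrete singularity reminiscent of De Giorgi's example for systems [4]. We also use Widman's hole-filling argument [18].

Section 2 fixes the setting and Section 3 states the results. Section 4 proves the upper bound. Section 5 constructs a graded triangulation of a single tetrahedron, from which Section 6 derives the lower bounds. We end with some open questions.

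## 2. Problem Setting: Continuous and Discrete Problem

2.1. **The Continuous Problem.** Let $\Omega=(0,1)^3$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L_2$ norm and scalar product, and $S$ for the solution operator of $-\Delta y=u$, $y|_{\partial\Omega}=0$. Odd reflection in the faces of $\Omega$ and the Calderón–Zygmund estimate give
$$\|Su\|_{W^2_p(\Omega)}\le C_p\|u\|_{L_p(\Omega)},\qquad1<p<\infty.\tag{2.1}$$
In particular, $S:L_2(\Omega)\to C(\bar\Omega)$ is compact.

The data are $\nu>0$, $y_d\in L_2(\Omega)$, constants $-\infty\le a<b\le\infty$, and $y_c\in C(\bar\Omega)$ with $y_c<0$ on $\partial\Omega$. Put
$$\mathcal U=\{u\in L_2(\Omega):a\le u\le b\},\qquad J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2,\qquad f(u)=J(Su,u).$$
We consider
$$(P)\qquad\min f(u)\quad\text{s.t.}\quad u\in\mathcal U,\quad y_c\le Su.$$
Its solution is $\bar u$, with state $\bar y$ and value $j$.

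The virtual control regularisation [12, 16] relaxes the constraint to $y_c\le Su+\varepsilon v$ at the cost $\varepsilon^{-1}\|v\|^2$. Eliminating $v$ gives
$$(P^\varepsilon)\qquad\min_{u\in\mathcal U}f^\varepsilon(u):=f(u)+\varepsilon^{-3}\|(y_c-Su)^+\|^2,$$
with solution $\bar u^\varepsilon$. We set $r(\varepsilon)=j-f^\varepsilon(\bar u^\varepsilon)\ge0$. As $\varepsilon\to0$, the controls $\bar u^\varepsilon$ are bounded and their weak limit points are feasible for $(P)$. Hence $r(\varepsilon)\to0$.

2.2. **Discrete Regularised Problem.** Let $\mathcal T_k$ be a conforming tetrahedral mesh with largest element diameter $h_k$. Its *shape constant* is the largest ratio of diameter to inradius among its elements. A sequence of meshes is *shape-regular* if these constants are bounded.

Let $\mathbb Y_k\subset H_0^1(\Omega)$ be the continuous piecewise linear space, $S_k$ the Galerkin solution operator and $I_k$ the Lagrange interpolant. We allow all the choices of [16]: $\mathbb U_k$ is $L_2(\Omega)$ or the piecewise constants, and $\mathbb V_k$ is $\mathbb Y_k$ or the discontinuous piecewise linears. The discrete problem is
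$$(P_k^\varepsilon)\qquad\min J(S_kU,U)+\varepsilon^{-1}\|V\|^2\quad\text{s.t.}\quad U\in\mathbb U_k\cap\mathcal U,\quad V\in\mathbb V_k,\quad I_ky_c\le S_kU+\varepsilon V.$$
Its solution is $(\bar U_k^\varepsilon,\bar V_k^\varepsilon)$ and its value is $j_k^\varepsilon$. For $\varepsilon=0$ we omit $V$, and put $j_k^0=\infty$ if there is no feasible control.

## 3. Statement of the Main Results

Constants hidden in $\lesssim$ and $\simeq$ may depend on the data, the shape constant and fixed exponents, but not on $k$ or $\varepsilon$. The first assumption is in force throughout.

**Assumption 3.1** (Slater point). *There are $u_s\in\mathcal U$ and $\tau>0$ with $Su_s\ge y_c+\tau$.*

By density we may take $u_s\in H^1(\Omega)$. Without control bounds, every large constant is a Slater point.

**Assumption 3.2** (regular data). *We have $y_c\in C^2(\bar\Omega)$, and there is $\bar\theta\in L_2(\Omega)$ with $\bar\theta\ge0$, $(\bar\theta,\bar y-y_c)=0$ and*
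$$\big(S(\bar y-y_d-\bar\theta)+\nu\bar u,\,u-\bar u\big)\ge0\qquad\forall u\in\mathcal U.\tag{3.1}$$

In this case $\bar u$ is a truncated $H^2$ function, so $\bar u\in H^1(\Omega)\cap C(\bar\Omega)$.

**Assumption 3.3** (active region). *Assumption 3.2 holds, $\mathcal U=L_2(\Omega)$, and $\bar\theta$ and $|\bar u|$ are bounded away from zero on some cube $D\subset\Omega$.*

Here is a smooth example. Let $\varphi=\prod_i\sin(\pi x_i)$. Let $\chi\ge0$ be smooth and vanish exactly on a closed ball in $\Omega$, and let $\bar\theta\ge0$ be smooth, nonzero and supported in that ball. For $y_c=\varphi-\chi$ and $y_d=(1+9\pi^4\nu)\varphi-\bar\theta$, we have $\bar y=\varphi$ and $\bar u=3\pi^2\varphi$, and Assumption 3.3 holds.

**Theorem 3.4** (upper bound). *Let $(\mathcal T_k)$ be shape-regular.*

(i) *If $\varepsilon_k\to0$ and $h_k^4/\varepsilon_k\to0$, then $\bar U_k^{\varepsilon_k}\to\bar u$ in $L_2(\Omega)$ and $j_k^{\varepsilon_k}\to j$.*

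(ii) *If $y_c\in C^2(\bar\Omega)$, $\bar u\in H^1(\Omega)$ and $h_k^4\le\varepsilon\le1$, then*
$$\|\bar U_k^\varepsilon-\bar u\|^2+\frac1\varepsilon\|\bar V_k^\varepsilon\|^2+|j_k^\varepsilon-j|\lesssim\inf_{\eta\ge2\varepsilon}\Big(r(\eta)+\frac{h_k^4}{\eta^3}\Big)+h_k^2+\Big(\frac{h_k^4}\varepsilon\Big)^{3/5}.\tag{3.2}$$

(iii) *Under Assumption 3.2 and for $h_k^4\le\varepsilon\le1$, the left-hand side of (3.2) is $\lesssim\varepsilon^3+(h_k^4/\varepsilon)^{3/5}$.*

Without an $L_2$ multiplier, one can insert into (3.2) the bound $r(\eta)\lesssim\eta^{1/3}$ from the proof of [16, Theorem 4.5].

**Theorem 3.5** (lower bound). *Let $2/3<s\le4$ and $q>\frac3{10}(4-s)$. There is a shape-regular sequence with $h_k\to0$, depending only on $s$ and $q$, with the following property. For all data satisfying Assumption 3.3 and for $\varepsilon_k=h_k^s$,*
$$\liminf_{k\to\infty}h_k^{-q}\,\|\bar U_k^{\varepsilon_k}-\bar u\|>0.$$

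**Theorem 3.6** (beyond the threshold). *Let $s>4$. There are $c_*>0$ and a shape-regular sequence with $h_k\to0$, depending only on $s$, such that for all data and all $0\le\varepsilon_k\le h_k^s$,*
$$\liminf_{k\to\infty}j_k^{\varepsilon_k}\ge j+\frac\nu4c_*^2\|\bar u\|^2.$$
*If $\mathcal U=L_2(\Omega)$, then also $\liminf_{k\to\infty}\|\bar U_k^{\varepsilon_k}-\bar u\|\ge\frac12c_*\|\bar u\|$.*

Theorems 3.4(iii) and 3.5 combine as follows.

**Corollary 3.7** (exact order). *Let Assumption 3.3 hold, $2/3<s\le4$ and $\varepsilon_k=h_k^s$. The largest $q$ for which $\|\bar U_k^{\varepsilon_k}-\bar u\|=O(h_k^q)$ along every shape-regular sequence with $h_k\to0$ is*
$$q=\tfrac3{10}(4-s).$$

The meshes in Theorems 3.5 and 3.6 have $O(h_k^{-3}|\log h_k|)$ elements, and their smallest diameter is bounded below by a fixed power of $h_k$. Their shape constant deteriorates as $q\downarrow\frac3{10}(4-s)$, respectively $s\downarrow4$.

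**Remark 3.8.** These results limit improvements of [16] in two ways.

First, every reliable estimator inherits the lower bounds. Hence no sharpening of [16, Theorems 3.4 and 3.5] can decay faster on all shape-regular sequences.

Second, the regularisation estimate [16, Theorem 4.5] has no discrete counterpart that is uniform over shape-regular meshes. Take $\mathcal U=L_2(\Omega)$, $y_c=-1$, a target with $\bar u\ne0$, and meshes from Theorem 3.6. Zero is a discrete Slater point with margin $1$. For $\varepsilon_k=h_k$ we have $\bar U_k^{\varepsilon_k}\to\bar u$, but $\|\bar U_k^0-\bar U_k^{\varepsilon_k}\|$ stays away from zero. This distance motivates the parameter adaptation in [16, Section 6.2]. Here it is large because the *unregularised* solution is wrong.

Let us explain the exponents before proving them. On shape-regular meshes the state equation is solved with error $h^2$ in $L_6$. The error may thus have spikes of height $\kappa$ on a set of volume $h^{12}\kappa^{-6}$. Tolerating the spikes costs $\varepsilon^{-3}h^{12}\kappa^{-4}$, whereas lifting the state above them costs $\kappa$. The two costs balance at $\kappa=(h^4/\varepsilon)^{3/5}$.

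## 4. Estimating $\|\bar u-\bar U_k^\varepsilon\|$ from Above

We write $h=h_k$ and proceed in three steps:

(1) Prove a second-order $L_6$ estimate without grading restrictions, Lemma 4.1.

(2) Construct inexpensive feasible points of $(P_k^\varepsilon)$, Lemma 4.2.

(3) Compare with a continuous regularised problem, Section 4.1.

We use the local energy estimate of Demlow, Guzmán and Schatz [6, Theorem 3.4]. Let $G_0\subset G\subset\Omega$ with $\operatorname{dist}(G_0,\partial G\setminus\partial\Omega)=d\ge16h$, and let $y=Su$ and $e=y-S_ku$. On shape-regular meshes,
$$\|\nabla e\|_{L_2(G_0)}\lesssim\|y-I_ky\|_{H^1(G)}+d^{-1}\|y-I_ky\|_{L_2(G)}+d^{-1}\|e\|_{L_2(G)}.\tag{4.1}$$

**Lemma 4.1.** *We have $\|(S-S_k)u\|_{L_6(\Omega)}\le Ch^2\|u\|_{L_6(\Omega)}$, where $C$ depends only on the shape constant.*

*Proof.* Let $M\ge16$ be a constant to be fixed. If $4Mh>1$, the claim follows from the energy estimate and Sobolev's embedding. Otherwise, partition $\Omega$ into cubes $Q$ of side $d\in[Mh,2Mh]$. Let $Q^*$ be the concentric cube of side $3d$, and put
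$$\|g\|_{[p]}=\Big(\sum_Q\|g\|_{L_2(Q)}^p\Big)^{1/p}.$$
Hölder's inequality gives $\|g\|_{[6]}\le d\|g\|_{L_6}$ and $\|g\|_{L_{6/5}}\le d\|g\|_{[6/5]}$. Apply (4.1) to $Q\subset Q^*\cap\Omega$. Finite overlap, interpolation estimates and (2.1) yield
$$\|\nabla e\|_{[6]}\lesssim dh\|u\|_{L_6}+d^{-1}\|e\|_{[6]}.\tag{4.2}$$

Choose $g$ with $\|g\|_{[6/5]}=1$ and $(e,g)=\|e\|_{[6]}$. Put $z=Sg$ and extend $z$ and $g$ by odd reflection. The interior $H^2$ estimate and the Sobolev–Poincaré inequality give
$$\begin{aligned}\|D^2z\|_{L_2(Q)}&\lesssim\|g\|_{L_2(Q^*)}+d^{-2}\inf_{\ell\text{ affine}}\|z-\ell\|_{L_2(Q^*)}\\&\lesssim\|g\|_{L_2(Q^*)}+d^{-1}\|D^2z\|_{L_{6/5}(Q^*)}.\end{aligned}$$
By (2.1), $\|D^2z\|_{[6/5]}\lesssim1+d^{-1}\|g\|_{L_{6/5}}\lesssim1$. Galerkin orthogonality now shows
$$\|e\|_{[6]}=(\nabla e,\nabla(z-I_kz))\lesssim h\|\nabla e\|_{[6]}.$$

The constants so far do not depend on $M$. For large $M$ the last term of (4.2) can therefore be absorbed, and
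$$\|\nabla e\|_{[6]}+d^{-1}\|e\|_{[6]}\lesssim h^2\|u\|_{L_6}.$$
We conclude by summing the sixth powers of $\|e\|_{L_6(Q)}\lesssim\|\nabla e\|_{L_2(Q)}+d^{-1}\|e\|_{L_2(Q)}$. □

**Lemma 4.2.** *Let $u\in\mathcal U\cap H^1(\Omega)$ satisfy $Su\ge y_c+\kappa$ with $\kappa>0$. Then, for $\varepsilon>0$,*
$$j_k^\varepsilon\le f(u)+C\big(h^2+\varepsilon^{-3}\kappa^{-4}h^{12}\big),$$
*where $C$ depends only on the data, the shape constant and a bound for $\|u\|_{H^1(\Omega)}$.*

*Proof.* Let $\Pi$ be the $L_2$ projection onto $\mathbb U_k$ and put $U=\Pi u$. Then $U\in\mathcal U$, $\|U\|\le\|u\|$ and $\|U\|_{L_6}\le\|u\|_{L_6}$. For $g\in L_{6/5}(\Omega)$,
$$(S(u-U),g)=(u-\Pi u,Sg-\Pi Sg)\lesssim h^2\|\nabla u\|\,\|\nabla Sg\|\lesssim h^2\|g\|_{L_{6/5}}.$$
Together with Lemma 4.1 this gives $\|Su-S_kU\|_{L_6}\lesssim h^2$. Hence $J(S_kU,U)\le f(u)+Ch^2$, and $W=I_kSu-S_kU$ satisfies $\|W\|_{L_6}\lesssim h^2$.

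Define $V\in\mathbb Y_k\subset\mathbb V_k$ by $\varepsilon V(x)=(W(x)-\kappa)^+$ at each node $x$. Since $y_c-S_kU\le W-\kappa$ at the nodes, $(U,V)$ is feasible. Moreover, $0\le\varepsilon V(x)\le\kappa^{-2}|W(x)|^3$. Equivalence of norms on each element gives
$$\|\varepsilon V\|^2\lesssim\kappa^{-4}\|W\|_{L_6}^6\lesssim\kappa^{-4}h^{12},$$
which proves the claim. □

4.1. **Proof of Theorem 3.4.** We first bound the discrete value. In case (i), the controls admitted in Lemma 4.2 approximate $\bar u$ in $L_2(\Omega)$, by Assumption 3.1 and density. Hence $\limsup j_k^{\varepsilon_k}\le j$. In case (ii), take $u=(1-\lambda)\bar u+\lambda u_s$ and $\kappa=\lambda\tau$, where $\lambda=(h^4/\varepsilon)^{3/5}\le1$. This gives
$$j_k^\varepsilon-j\lesssim h^2+(h^4/\varepsilon)^{3/5}.\tag{4.3}$$
In both cases the discrete controls are bounded.

Write $(U,V)$ for the discrete solution and put $\delta_k=\|y_c-I_ky_c\|+\|(S-S_k)U\|$. Feasibility implies $\|(y_c-SU)^+\|\le\varepsilon\|V\|+\delta_k$. For $\eta\ge2\varepsilon$ we obtain
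$$f^\eta(U)+\frac3{4\varepsilon}\|V\|^2\le j_k^\varepsilon+Ch^2+2\eta^{-3}\delta_k^2.$$
Strong convexity gives $\frac\nu2\|w-\bar u^\eta\|^2\le f^\eta(w)-j+r(\eta)$ for $w\in\mathcal U$. We use this for $w=U$ and for $w=\bar u$, where $f^\eta(\bar u)=j$. It follows that
$$\frac\nu4\|U-\bar u\|^2+\frac3{4\varepsilon}\|V\|^2\le j_k^\varepsilon-j+2r(\eta)+Ch^2+2\eta^{-3}\delta_k^2.\tag{4.4}$$
This also bounds $j-j_k^\varepsilon$ from above.

For (i), let $k\to\infty$ in (4.4), so that $\delta_k\to0$, and then let $\eta\to0$. For (ii), combine (4.3) and (4.4) with $\delta_k\lesssim h^2$.

Under Assumption 3.2, $f(u)\ge j-\|\bar\theta\|\,\|(y_c-Su)^+\|$ on $\mathcal U$. Thus $r(\eta)\le\frac14\|\bar\theta\|^2\eta^3$. Part (iii) follows from the choice $\eta^3=8\varepsilon^3+h^2$ and Young's inequality applied to
$$h^2=(\varepsilon^3)^{1/6}\big((h^4/\varepsilon)^{3/5}\big)^{5/6}.\qquad\square$$

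## 5. A Graded Triangulation of One Tetrahedron

Bounded energy permits values of size $2^L$ on elements of diameter $4^{-L}$. We now show that almost this growth occurs, with negative sign, for every right-hand side close to a nonzero constant.

**Proposition 5.1.** *Let $K$ be a tetrahedron. There is $t_0\in(1,2)$ such that, for every $t\in(t_0,2)$, there are $c,C>0$ and a shape-regular sequence $(\mathcal M_L)_{L\ge L_0}$ of triangulations of $K$ with the following properties.*

(i) *$\mathcal M_L$ has $O(L)$ elements, each of volume at least $c\,64^{-L}$. Its only nodes on $\partial K$ are the vertices of $K$.*

(ii) *For $g\in L_2(K)$, let $v\in H_0^1(K)$ be the piecewise linear Galerkin solution of $-\Delta v=g$ on $\mathcal M_L$. Then*
$$\min_Kv\le-t^L\big(c|\lambda|-C\|g-\lambda\|_{L_2(K)}\big)\qquad\forall\lambda\in\mathbb R.\tag{5.1}$$

The proof has four steps:

(1) Construct a symmetric, self-similar mesh.

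(2) Find a test function that detects growth of the odd part of $v$, Lemma 5.2.

(3) Break the symmetry, so that constant loads excite this part, Lemma 5.3.

(4) Show that the even part grows more slowly, Lemma 5.4.

All constants in this section are independent of $L$.

5.1. **The Mesh.** Square brackets denote convex hulls. Let $0<\delta\le1$ and $A(x_1,x_2,x_3)=\frac14(x_2,x_1,x_3)$. Define
$$P_n=A^n(32,4,0),\qquad G_n=A^n(63-\delta,0,0),\qquad Z_n=A^n(0,0,1).$$
Thus $P_1=(1,8,0)$, and $P_0$ would be the midpoint of $[G_0,P_1]$ if $\delta$ were zero.

Consider the planar quadrilateral $\omega_n=[0,G_{n-1},P_n]\cup[0,P_n,G_n]$. The point $P_1$ lies strictly on the inner side of all four edge lines of $\omega_0$. The only close case is the line through $G_0$ and $P_0$, whose height at $x_1=1$ is $8+4\delta/(31-\delta)$. Consequently, joining $P_{n+1}$ to $0,G_n,P_n,G_{n-1},G_{n+1}$ cuts $\omega_n$ into five triangles, two of which form $\omega_{n+1}$.

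The pyramid over $\omega_n$ with apex $Z_n$ therefore consists of the pyramid over $\omega_{n+1}$ with apex $Z_{n+1}$ and the five tetrahedra
$$\begin{gathered}F_n=[G_n,P_n,P_{n+1},Z_n],\\ [P_n,G_{n-1},P_{n+1},Z_n],\qquad[G_{n-1},G_{n+1},P_{n+1},Z_n],\\ [G_n,P_{n+1},Z_n,Z_{n+1}],\qquad[G_{n+1},P_{n+1},Z_n,Z_{n+1}].\end{gathered}\tag{5.2}$$
Only $F_n$ degenerates as $\delta\to0$. We call it *flat*.

Use (5.2) for $0\le n<L$, and fill the last pyramid with $[0,G_{L-1},P_L,Z_L]$ and $[0,P_L,G_L,Z_L]$. Add $T_*=[G_{-1},G_0,P_0,Z_0]$ and reflect everything in the three coordinate planes. The result is a conforming triangulation of the octahedron
$$O=[\pm G_{-1},\pm G_0,\pm Z_0].$$
Let $R_n$ be the union of the eight copies of the $n$-th pyramid, and let $\Sigma_n$ be the closure of $R_n\setminus R_{n+1}$.

The proposition is invariant under translations and dilations, so we may assume that $O$ lies in the interior of $K$. Add the vertices of $K$ one at a time, joining each to the boundary triangles of the current convex hull that are visible from it. This is the placing construction of [5, Section 4.3]. It extends the mesh to $K$ with no further nodes, and the extension does not depend on $L$.

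5.2. **The Odd Part.** Each $P_n$ has four reflected copies. Let $m_n(v)$ be the mean of $v$ over these points, and $o_n(v)$ the mean of $\operatorname{sign}(x_1x_2)\,v$. The means over the two pairs of equal sign are $m_n(v)\pm o_n(v)$. Hence
$$\min_Kv\le m_L(v)-|o_L(v)|.\tag{5.3}$$

Let $\Phi_n$ be the finite element function equal to $\operatorname{sign}(x_1x_2)$ at the copies of $P_n$ and zero at all other nodes.

**Lemma 5.2.** *Let $1<t<2$, and fix $\delta$ sufficiently small. There are $\Xi_L=\Phi_0+\sum_{n=1}^L\xi_n\Phi_n$ and $d_L\in\mathbb R$ with*
$$\int_K\Xi_L=0,\qquad\|\Xi_L\|_{L_2(K)}\le C,\qquad|d_L|\le Ct^{-L},$$
*such that $(\nabla w,\nabla\Xi_L)=d_L\,o_L(w)$ for every continuous piecewise linear $w$ on the mesh of $O$.*

*Proof.* Put
$$\alpha=\|\nabla\Phi_0\|_{L_2(\Sigma_0)}^2+4\|\nabla\Phi_1\|_{L_2(\Sigma_0)}^2,\qquad\beta=-(\nabla\Phi_0,\nabla\Phi_1)_{L_2(\Sigma_0)}.$$
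The map $A$ scales Dirichlet energies by $1/4$. The stiffness matrix of the $\Phi_n$ is therefore tridiagonal, with
$$(\nabla\Phi_n,\nabla\Phi_{n+1})=-4^{-n}\beta\quad(0\le n<L),\qquad\|\nabla\Phi_n\|^2=4^{-n}\alpha\quad(0<n<L).$$

As $\delta\to0$, the volume of $F_0$ tends to zero, while its face opposite $P_1$ does not degenerate. Thus $\alpha\to\infty$. On the other hand, $\Phi_0+2\Phi_1=x_2/4$ on $F_0$, so
$$\alpha-4\beta=\|\nabla(\Phi_0+2\Phi_1)\|_{L_2(\Sigma_0)}^2$$
stays bounded. Hence $\alpha/\beta\to4$.

Define
$$\xi_0=1,\qquad\xi_1=\|\nabla\Phi_0\|^2/\beta,\qquad\xi_{n+1}=(\alpha/\beta)\xi_n-4\xi_{n-1}.$$
This sequence does not depend on $L$, and $(\nabla\Xi_L,\nabla\Phi_n)=0$ for $n<L$. Both characteristic roots tend to $2$ as $\delta\to0$. Fix $\delta$ so that their moduli are less than $4/t$. Then $|\xi_n|\le C(4/t)^n$.

Since $\|\Phi_n\|\le C8^{-n}$, the functions $\Xi_L$ are bounded in $L_2$. Their integrals vanish by symmetry. Furthermore, $d_L=(\nabla\Xi_L,\nabla\Phi_L)$ satisfies $|d_L|\le C4^{-L}(4/t)^L$.

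Finally, all nodes in $O$ other than the copies of the $P_n$ lie in $\{x_1x_2=0\}$. The component of $w$ that is odd in $x_1$ and $x_2$ and even in $x_3$ is thus $\sum_no_n(w)\Phi_n$. The other symmetry components are orthogonal to $\Xi_L$ in energy, which proves the identity. □

5.3. **Breaking the Symmetry.** We shall repeatedly use that, for a tetrahedron $T$,
$$\int_T\nabla\ell\cdot\nabla w=0\qquad\text{if $\ell$ is affine and }w\in H_0^1(T).\tag{5.4}$$

The face $\Gamma=[G_{-1},G_0,Z_0]$ separates $T_*$ from an element $T$ outside $O$. Consider two modifications of the mesh:

(a) Insert the barycentre of $\Gamma$, splitting both adjacent elements into three.

(b) First insert an interior point $X$ of $T$, splitting $T$ into four. Then proceed as in (a).

Neither affects $R_0$. In either case, let $\mathbb W\subset H_0^1(K)$ be the finite element space just before the barycentre is inserted, and let $\phi$ be the hat function of the barycentre. The Galerkin solution on the modified mesh decomposes uniquely as
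$$v=\tilde v+\gamma(g)\phi,\qquad\tilde v\in\mathbb W,$$
where $\gamma$ is linear.

**Lemma 5.3.** *There is a point $X$, independent of $L$, such that for every $L$ at least one of the two modifications satisfies*
$$|\gamma(1)|\ge c>0,\qquad|\gamma(g)|\le C\|g\|_{L_2(K)}\quad\forall g\in L_2(K).$$

*Proof.* The number $\gamma(g)$ is the value of $v$ at the barycentre minus its mean over the vertices of $\Gamma$. Hence $|\gamma(g)|\le C\|\nabla v\|_{L_2(T_*)}\le C\|g\|$.

Let $w\in\mathbb W$ be the Galerkin solution for the load $1$, and let $\phi^\perp$ be $\phi$ minus its Ritz projection onto $\mathbb W$. Testing with $\phi^\perp$ gives
$$\gamma(1)\|\nabla\phi^\perp\|^2=\int_K\phi-(\nabla w,\nabla\phi)=:\varrho.$$
As $\|\nabla\phi^\perp\|\le\|\nabla\phi\|$, it suffices to bound $|\varrho|$ from below.

In case (a), write $w=w_0$. Then $\varrho_a=\frac14(|T_*|+|T|)-N$, where $N=(\nabla w_0,\nabla\phi)$ equals $|\Gamma|/3$ times the normal jump of $\nabla w_0$ across $\Gamma$.

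In case (b), take $X$ at half the height of $T$ above $\Gamma$, and call this height $d_X$. Let $\phi_X$ be the hat function of $X$ in $\mathbb W$. By (5.4), $w=w_0+c_X\phi_X$ with $c_X=|T|/(4\|\nabla\phi_X\|^2)$. The number $N$ is unchanged, so
$$\varrho_b=\tfrac14\big(|T_*|+\tfrac12|T|\big)-N+c_X\frac{|\Gamma|}{3d_X}.$$

The difference $\varrho_a-\varrho_b$ does not depend on $L$. If $X$ approaches another face of $T$ at fixed height, then $c_X\to0$ and the difference tends to $|T|/8$. Fix $X$ so that it exceeds $|T|/16$. Then $\max(|\varrho_a|,|\varrho_b|)\ge|T|/32$ for every $L$. □

We let $\mathcal M_L$ be a modification provided by Lemma 5.3. For fixed $\delta$, its elements belong to finitely many similarity classes. The sequence is therefore shape-regular, and Proposition 5.1(i) holds.

5.4. **The Even Part.**

**Lemma 5.4.** *There is $t_0\in(1,2)$, independent of $\delta$, such that the Galerkin solution on $\mathcal M_L$ satisfies $|m_L(v)|\le Ct_0^L\|g\|_{L_2(K)}$.*

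*Proof.* Let $v_e$ be the average of $v|_{R_0}$ over the eight reflections. Put $m_n=v_e(P_n)=m_n(v)$ and $E_n=\|\nabla v_e\|_{L_2(R_n)}^2$. The energy estimate gives $E_0+m_0^2\le C\|g\|^2$.

The four non-flat tetrahedra in (5.2) share $P_{n+1}$ and together contain all nodes listed there. Scaling therefore gives
$$\operatorname{osc}_{\Sigma_n}v_e\le C_0\,2^n(E_n-E_{n+1})^{1/2},\tag{5.5}$$
with $C_0$ independent of $\delta$.

For $1\le n<L$, define an even finite element function $w$ as follows. It equals $v_e-m_n$ at the origin and at the copies of $P_i,G_i,Z_i$ with $i\ge n$, and it vanishes at all other nodes. Then:

- $w=v_e-m_n$ on $R_{n+1}$ and on the copies of $F_n$;
- $w=0$ outside $R_{n-1}$;
- $w=0$ on the copies of $F_{n-1}$, because $w(P_n)=0$.

By (5.5), the energy of $w$ on the non-flat elements of $\Sigma_{n-1}\cup\Sigma_n$ is at most $C_1^2(E_{n-1}-E_{n+1})$, with $C_1$ independent of $\delta$. In particular $\|\nabla w\|\le C\|g\|$, and Friedrichs' inequality gives $\|w\|\le C4^{-n}\|g\|$.

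Since $w$ is even, $(\nabla v_e,\nabla w)=(g,w)$. The flat elements contribute nonnegatively to the left-hand side. Thus
$$E_{n+1}\le C_1(E_{n-1}-E_{n+1})+C4^{-n}\|g\|^2.$$
With $\vartheta=C_1/(1+C_1)$, this yields $E_{n+1}\le\vartheta E_{n-1}+C4^{-n}\|g\|^2$.

Choose $t_0$ with $\max(1,2\vartheta^{1/4})<t_0<2$. Induction gives $E_n\le C(t_0/2)^{2n}\|g\|^2$. By (5.5), $|m_{n+1}-m_n|\le Ct_0^n\|g\|$, and summation finishes the proof. □

*Proof of Proposition 5.1.* It remains to prove (ii). Let $t\in(t_0,2)$ and choose $\delta$ by Lemma 5.2. On $T_*$, the function $\Xi_L$ is the barycentric coordinate of $P_0$. Hence $(\nabla\phi,\nabla\Xi_L)=-c_\Gamma$, where $c_\Gamma$ is $|\Gamma|/3$ divided by the height of $T_*$ above $\Gamma$.

Testing the Galerkin equation with $\Xi_L$ gives
$$d_L\,o_L(v)=(g,\Xi_L)+c_\Gamma\gamma(g).$$
The right-hand side is a linear functional of $g$ whose norm is bounded uniformly in $L$. Its value at $g=1$ is $c_\Gamma\gamma(1)$, which is bounded away from zero. Since $|d_L|\le Ct^{-L}$, we obtain
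$$|o_L(v)|\ge t^L\big(c|\lambda|-C\|g-\lambda\|\big).$$
Insert this and Lemma 5.4 into (5.3). Because $t_0<t$, the even part is absorbed for large $L$, and (5.1) follows. □

## 6. Estimating $\|\bar u-\bar U_k^\varepsilon\|$ from Below

Let $H=3^{-k}$. Divide $\Omega$ into *cells* $Q=x_Q+[0,H]^3$, and each cell into the six Kuhn tetrahedra around its diagonal in direction $(1,1,1)$. Let $S_H$ be the Galerkin solution operator on this uniform mesh.

Fix one Kuhn tetrahedron $K$ of the unit cube. We *grade* a cell by replacing $x_Q+HK$ with $x_Q+H\mathcal M_L$. Any choice of graded cells gives a conforming mesh $\mathcal T_k$ with $h_k=\sqrt3H$ and a shape constant bounded in terms of $t$.

Given $\sigma<2$, we set
$$L=\lceil(2-\sigma)\log_t(1/H)\rceil,\qquad\kappa=H^2t^L.$$
Then
$$\kappa\simeq H^\sigma,\qquad64^L\simeq H^{-6(2-\sigma)\log_t2}.\tag{6.1}$$
From now on $k$ is large enough that $L\ge L_0$.

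**Lemma 6.1.** *Let $(U,V)$ be feasible for $(P_k^\varepsilon)$. For every graded cell $Q$ and every $\lambda\in\mathbb R$,*
$$c\kappa|\lambda|\le\max_Q(S_HU-y_c)+CH^{-3/2}\big(\kappa\|U-\lambda\|_{L_2(Q)}+8^L\varepsilon\|V\|_{L_2(Q)}\big),\tag{6.2}$$
*where $c,C>0$ depend only on $t$.*

*Proof.* By (5.4), $\mathbb Y_k$ is the energy-orthogonal sum of the uniform space and the local spaces with zero boundary values on the subdivided tetrahedra. Thus $S_kU=S_HU$ on all undivided tetrahedra. In a subdivided one,
$$S_kU(x_Q+Hx)=S_HU(x_Q+Hx)+H^2v(x),\qquad x\in K,\tag{6.3}$$
where $v$ is the Galerkin solution on $\mathcal M_L$ for $g=U(x_Q+H\,\cdot)$.

Evaluate the constraint at a node where $v$ is minimal, taking the value of $V$ from an adjacent element in $Q$. That element has volume at least $cH^364^{-L}$, so this value is at most $CH^{-3/2}8^L\|V\|_{L_2(Q)}$. Now (5.1) gives (6.2). □

6.1. **Proof of Theorem 3.5.** The graded cells force the state to rise by about $\kappa$. We leave small regions ungraded, and show that the state cannot remain raised on most of them unless the control error is large.

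**Choice of the meshes.** We may assume $q<1$. Put $\sigma=2q$, so that $\frac35(4-s)<\sigma<2$. Choose $t\in(t_0,2)$ with
$$3s+\tfrac35(4-s)-6(2-\sigma)\log_t2>2\sigma.$$
This is possible because at $t=2$ the inequality reduces to $\sigma>\frac35(4-s)$.

Let $\rho=3^{-\lceil\sigma k/4\rceil}$. Then $\rho^4\simeq\kappa$, $\rho\to0$ and $\rho/H\gtrsim H^{-1/2}$. Partition $\Omega$ into *blocks* $B$ of side $3\rho$, each consisting of 27 cubes of side $\rho$. The central cube is the *core* of $B$. We grade exactly the cells outside the cores.

Write $(U,V)$ for the discrete solution, and put $Y=S_kU$ and $E=\|U-\bar u\|$. Theorem 3.4(iii) gives $\varepsilon_k^{-1}\|V\|^2\lesssim H^{3(4-s)/5}$. By (6.1) and the choice of $t$,
$$8^L\varepsilon_k\|V\|=o(\kappa).\tag{6.4}$$
Since $\rho^2\simeq h_k^q$, it suffices to refute the assumption that, along a subsequence,
$$E=o(\rho^2).\tag{6.5}$$
We consider only blocks contained in $D$. There are $\simeq\rho^{-3}$ of them, and $\bar y=y_c$ on $D$ by complementarity.

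**1st part: the coarse slack is almost affine on blocks.** Put $w=S_HU-\bar y$ and $e=S(U-\bar u)$. Then
$$w=e+(S_H-S)(U-\bar u)+(S_H-S)\bar u.$$
As $\|e\|_{H^2}\lesssim E$, there are affine functions $\ell_B$ with
$$\sum_B\|e-\ell_B\|_{L_\infty(B)}^2\lesssim\rho E^2.$$
On the uniform mesh, interpolation, inverse and $L_2$ error estimates give
$$\sum_B\|(S_H-S)(U-\bar u)\|_{L_\infty(B)}^2\lesssim HE^2.$$

For the last term we use that, on quasi-uniform meshes of a convex polyhedron, the Ritz projection is stable in $L_\infty$ up to a factor $C|\log H|$, see [13]. Since $\bar u$ is bounded, (2.1) gives
$$\|(S_H-S)\bar u\|_{L_\infty}\le C_p|\log H|H^{2-3/p}\qquad\text{for all }2\le p<\infty.$$
This is $o(\kappa)$ for large $p$. Altogether, $\eta_B=\|w-\ell_B\|_{L_\infty(B)}$ satisfies
$$\rho^3\sum_B\eta_B^2\lesssim\rho^4E^2+o(\kappa^2)=o(\kappa^2).\tag{6.6}$$

**2nd part: the slack is positive on most cores.** Let $\bar u_H$ equal $\bar u(x_Q)$ on each cell $Q$. Then $\|U-\bar u_H\|\to0$. Apply (6.2) with $\lambda=\bar u(x_Q)$, use $\max_Qw\le\max_Q\ell_B+\eta_B$, and average over the cells in one of the eight corner cubes of $B$.

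The function $\ell_B$ attains its maximum at the same relative vertex of every cell. The average of $\max_Q\ell_B$ is therefore the value of $\ell_B$ at the centre of the corner cube, shifted by $\pm H/2$ in each coordinate. The shift is the same for all eight corners, and the convex hull of the shifted centres contains the core. Consequently, for some $c_1>0$,
$$\min_{\text{core of }B}w\ge2c_1\kappa-\mu_B,$$
where
$$\mu_B=2\eta_B+C\rho^{-3/2}\big(\kappa\|U-\bar u_H\|_{L_2(B)}+8^L\varepsilon_k\|V\|_{L_2(B)}\big).$$
By (6.4) and (6.6), $\rho^3\sum_B\mu_B^2=o(\kappa^2)$. For large $k$, at least half of the blocks in $D$ thus satisfy $\mu_B\le c_1\kappa$. We call their cores *good*. Since cores are ungraded,
$$Y\ge y_c+c_1\kappa\qquad\text{on every good core.}\tag{6.7}$$

**3rd part: the constraint is inactive well inside good cores.** This needs an argument because $V$ may be negative. If $\mathbb V_k$ is discontinuous, optimality and (6.7) give $V=0$ on good cores.

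If $\mathbb V_k=\mathbb Y_k$, we use a decay argument familiar from the $L_2$ projection [9]. Let $A_0$ be a good core, and obtain the closed cube $A_{i+1}$ from $A_i$ by removing the outer layer of cells. Let $W\in\mathbb Y_k$ agree with $V$ at the nodes in $A_{i+1}$ and vanish at all other nodes. By (6.7), $(U,V-W)$ is feasible, so optimality gives $(V,W)\le0$. Hence
$$\|V\|_{L_2(A_{i+1})}^2\le C\big(\|V\|_{L_2(A_i)}^2-\|V\|_{L_2(A_{i+1})}^2\big).$$
These norms therefore decay geometrically. After $\lfloor\rho/(8H)\rfloor$ steps, an inverse estimate shows
$$|\varepsilon_kV|\lesssim H^{-3/2}\exp(-c\rho/H)=o(\kappa)$$
on the concentric cube of side $3\rho/4$. For both choices of $\mathbb V_k$, the discrete constraint is thus strictly inactive on these smaller cubes.

**4th part: the multiplier contradicts inactivity.** Choose a smooth function $0\le\zeta\le1$ with $|D^2\zeta|\lesssim\rho^{-2}$. We take it to be supported in the cubes of side $\rho/2$ concentric with the good cores, and equal to $1$ on those of side $\rho/4$. Let $\zeta_H=\zeta(x_Q)$ on each cell, and let $\Delta_H$ be the seven-point difference Laplacian. Then
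$$\psi=-\Delta_H\zeta_H\in\mathbb U_k,\qquad\|\psi\|\lesssim\rho^{-2}.$$

The interior hat functions $\phi_x$ of the uniform mesh are translates of each other, have integral $H^3$, and have stiffness matrix $-H^3\Delta_H$. Hence $Z=S_H\psi$ has the nodal values
$$Z(x)=H^{-3}(\zeta_H,\phi_x).$$
For large $k$, both $\psi$ and $Z$ are supported in the inactive cubes of the 3rd part. In particular, $S_k\psi=Z$ by (6.3). Moreover $0\le Z\le1$, and $Z=1$ on a subset of $D$ of measure $\gtrsim1$. Thus $(\bar\theta,Z)\gtrsim1$.

Small multiples of $\psi$ of either sign can be added to $U$ without losing feasibility. Together with (3.1), this gives
$$(Y-y_d,Z)+\nu(U,\psi)=0,\qquad(\bar y-y_d-\bar\theta,S\psi)+\nu(\bar u,\psi)=0.$$
Subtracting and using the $L_2$ error estimate, we find
$$\begin{aligned}(\bar\theta,Z)&=(\bar y-Y,Z)+(\bar y-y_d-\bar\theta,S\psi-Z)+\nu(\bar u-U,\psi)\\&\lesssim E+H^2+H^2\rho^{-2}+E\rho^{-2}.\end{aligned}$$
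By (6.5) the right-hand side tends to zero. This contradiction proves the theorem. □

6.2. **Proof of Theorem 3.6.** Choose $\sigma$ with $\frac34(4-s)<\sigma<0$, and then $t\in(t_0,2)$ with
$$3s-6(2-\sigma)\log_t2>2\sigma.$$
Grade every cell. This time $\kappa\to\infty$.

Consider any subsequence on which $j_k^{\varepsilon_k}$ is bounded, and write $(U,V)$ for the solutions. Then $\|U\|\lesssim1$ and $\|\varepsilon_kV\|^2\lesssim H^{3s}$, so (6.4) holds again. Let $\Pi_H$ denote averaging over cells. Apply (6.2) with $\lambda=\Pi_HU|_Q$, square, multiply by $H^3$ and sum over the cells. Since
$$\sum_QH^3\max_Q|S_HU-y_c|^2\lesssim1,$$
division by $\kappa$ gives
$$c_*\|\Pi_HU\|\le\|U-\Pi_HU\|+o(1),\tag{6.8}$$
where $c_*\in(0,1]$ depends only on $t$.

For the first assertion we may assume that the lower limit is finite. Pass to a subsequence that attains it and on which $U\rightharpoonup u^*$. Then $S_kU\to Su^*$ and $\varepsilon_kV\to0$ in $L_2(\Omega)$, so $u^*$ is feasible for $(P)$. Also $\Pi_HU\rightharpoonup u^*$. By (6.8) and orthogonality,
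$$\liminf\|U\|^2\ge(1+c_*^2)\|u^*\|^2.$$
Strong convexity of $f$ now yields
$$\liminf j_k^{\varepsilon_k}\ge j+\frac\nu2\big(\|u^*-\bar u\|^2+c_*^2\|u^*\|^2\big)\ge j+\frac\nu4c_*^2\|\bar u\|^2.$$

Finally, let $\mathcal U=L_2(\Omega)$, and let $\chi_k$ be the indicator function of the undivided tetrahedra. Then $\chi_k\rightharpoonup5/6$, and $S_k\chi_k=S_H\chi_k$ by (6.3). Compactness of $S$ and the bound $\|(S-S_H)\chi_k\|_{L_\infty}\lesssim H^{1/2}$ show that $S_k\chi_k\to\frac56S1$ uniformly. A fixed large multiple of $\chi_k$ is therefore feasible with $V=0$ for all large $k$.

The values are thus bounded, and (6.8) holds along the whole sequence. Since $\Pi_H\bar u\to\bar u$, it implies $c_*\|\bar u\|\le2\|U-\bar u\|+o(1)$. □

## 7. Conclusion & Outlook

On shape-regular meshes of the cube, regularisation protects the discrete control from spikes in the discrete state. Under a Slater condition, the choice $\varepsilon=h^s$ gives convergence for $0<s<4$, and this range cannot be extended beyond $4$. Under Assumption 3.3, the guaranteed order is exactly $\frac3{10}(4-s)$ for $2/3<s\le4$. A convergence theory that uses only shape regularity must therefore bound $\varepsilon$ from below in terms of the mesh.

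Several questions remain. At $s=4$ we have excluded every positive order that is common to all shape-regular sequences, but we have not decided plain convergence. Our examples do not settle the orders for nested bisection meshes such as those used in [16]. Finally, Lemma 4.1 relies on (2.1), so other polyhedra may have a different threshold.
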